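# Near-Optimal Execution of Positive Braids in Multi-Robot Systems by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**—A braid specifies how robots are to pass one another, but different words for the same braid can take very different times to execute. This paper gives a nearest-neighbor controller that executes every positive braid, meaning one written without inverse generators, in at most twice the minimum number of parallel steps. After an offline initialization, each robot holds two integers, and neighbors swap when their first integers are out of order. Among schedules that alternate between odd and even generators, inverses allowed, the controller exactly minimizes the finishing time of every robot at once. For a row of robots in a corridor of fixed width, it is within a constant factor of the fastest collision-free motion. For arbitrary braids we prove weaker guarantees that are still independent of the team size. An execution time quadratic in the optimum is achieved in the step model, and also for disks in the open plane with well-separated starts and goals.

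## I. Introduction

Braids are used to specify interactions among robots that share a space or exchange information [1], to plan passing maneuvers in crowds [2], and to distinguish solutions of multi-agent path planning problems [3]. In each case a planner chooses a topological pattern, and a controller must turn it into safe motion.

Diaz-Mercado and Egerstedt [1] do this by cutting a braid word into steps made of disjoint pairwise interactions. They then ask how much mixing fits into a given time. The answer depends on the word as well as on the braid. For instance, the half twist of $N$ agents can be written as

$$(\sigma_1\sigma_2\cdots\sigma_{N-1})(\sigma_{N-2}\cdots\sigma_1)(\sigma_2\cdots\sigma_{N-2})\cdots .$$

No two consecutive letters commute, so this word takes $N(N-1)/2$ steps. Another word for the same braid takes $N$.

In this paper we ask how fast a given braid can be executed, over all of its representatives. The main result, Theorem 1, concerns positive braids, which are the strings over the alphabet $\Sigma_N$ of [1] read without inverse letters. For these braids a local sorting rule is within a factor two of the minimum number of steps, and is exactly optimal among alternating schedules. The guarantee holds for each agent separately. It therefore covers the makespan and the sum of finishing times together.

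The paper is organized as follows. Section II reviews earlier work and encodes a braid by a family of labeled curves. Section III presents the controller, proves its optimality, and derives a quadratic guarantee for braids with mixed signs. Section IV makes the comparison with continuous motions, first for positive braids in a corridor and then for arbitrary braids with well-separated endpoints in the plane.

## II. Braids and Scheduling

The controllers of [1] execute commuting generators simultaneously. Battocletti *et al.* [4] also compact a word by commutation, and track it with distributed predictive control under all-to-all communication. Neither method optimizes over all words for the braid. Minimizing the number of letters of a general braid is NP-hard [5]. When no braid is prescribed, Demaine *et al.* [6] reconfigure well-separated disks within a constant factor of the optimal time.

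The closest result to ours is due to Kawahara, Saitoh and Yoshinaka [7]: odd–even transposition sort routes a *permutation* on a path in at most one step more than the optimum. There, each pair needs to swap at most once. If repeated swaps are required and only their number for each pair is prescribed, minimizing the number of steps is NP-hard [8]. Theorem 1 extends the sorting result to all positive braids, in which pairs may interact any number of times.

Several of our tools are known. The integers held by the agents are Dynnikov coordinates [9], [10], used in [3] to identify homotopy classes. The two labels below are versions of the curve labelings of Ito and Wiest [11], which detect positivity and Garside lengths, and of the bigrading of Khovanov and Seidel [12]. Extracting generators greedily in a periodic order gives Reading's sorting words, studied for positive braids in [13]. The contribution here is the link between these labels, a local feedback rule, and minimum execution time.

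### A. Planar Braids and Schedules

The group $B_N$ has generators $\sigma_1,\dots,\sigma_{N-1}$. Its relations are $\sigma_i\sigma_{i+1}\sigma_i=\sigma_{i+1}\sigma_i\sigma_{i+1}$ and $\sigma_i\sigma_j=\sigma_j\sigma_i$ for $|i-j|\ge2$. Agents occupy positions $1,\dots,N$ on the horizontal axis. *Gap* $i$ lies between positions $i$ and $i+1$, and gaps $0$ and $N$ are the outer rays. The letter $\sigma_i^{\pm1}$ exchanges the two agents across gap $i$, with the sign giving the sense of rotation. Words are executed from left to right.

**Definition 1 (Schedule).** A *step* is a possibly empty product of letters $\sigma_i^{\pm1}$ whose indices differ pairwise by at least two. A *schedule* for $\beta$ is a sequence of steps with product $\beta$. The *depth* $D(\beta)$ is the least number of steps in such a schedule. A schedule is *alternating* if step $t$ uses only gaps $i\equiv t\pmod 2$. ⋄

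**Definition 2 (Finishing Time).** The *finishing time* of an agent is the last step in which it interacts, or zero if there is none. ⋄

The agent that ends at position $p$ finishes at the last step that uses gap $p-1$ or gap $p$.

A *permutation braid* is a positive braid in which each pair crosses at most once. Odd–even transposition sort executes it in at most $N$ steps [14]. The permutation braid that reverses the order is the half twist $\Delta$. Every permutation braid divides $\Delta$ on either side, and $\Delta^2$ is central [15, Ch. 9].

### B. A Geometric Interpretation

Draw an upward vertical line through each gap. A braid deforms these lines by a homeomorphism of the plane punctured at $1,\dots,N$. We record a curve by writing $x_i$ when it crosses gap $i$ upward and $x_i^{-1}$ when it crosses downward. The generators act by

$$\sigma_i:\ x_i\mapsto x_{i-1}x_i^{-1}x_{i+1},\qquad \sigma_i^{-1}:\ x_i\mapsto x_{i+1}x_i^{-1}x_{i-1},\tag{1}$$

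and fix the other letters. On the elements $x_{i-1}x_i^{-1}$ this is Artin's action, so it is faithful [16].

For $1\le j\le N$, the *wall* $w_j(\beta)$ is the reduced word

$$\beta(x_j)=x_{i_0}x_{i_1}^{-1}x_{i_2}\cdots x_{i_{2s}}.$$

Multiplying $\beta$ on the left by a generator applies (1) to its walls. A wall is *straight* if it has one letter. That letter is then $x_j$, because (1) preserves the homomorphism $x_i\mapsto i\in\mathbb Z$. If all walls are straight, then $\beta=1$.

The reduced words are realized simultaneously by disjoint simple curves. Indeed, two consecutive crossings in the same gap bound a half-disk without punctures, and such half-disks can be removed, innermost first.

Give the letters of $w_j$ a *degree* $d$ and a *level* $\ell$ by

$$\begin{aligned}
d_0&=j-i_0, & d_{k+1}&=d_k+(-1)^k(i_{k+1}-i_k),\\
\ell_0&=0, & \ell_{k+1}&=\ell_k+\operatorname{sgn}(d_{k+1}-d_k).
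\end{aligned}\tag{2}$$

The degree increases to the right along arcs above the axis, and to the left along arcs below it. Every letter of $w_j$ in gap $i$ satisfies

$$d\equiv i+j\pmod 2.\tag{3}$$

We describe a letter by the triple (gap, degree, level), and write $H_j(\beta)$ for the largest degree in $w_j(\beta)$.

**Lemma 1.** *Let $\varepsilon=\pm1$. Each letter of $w_j(\sigma_i^\varepsilon\beta)$ is either a letter of $w_j(\beta)$ outside gap $i$, or has one of the forms*

$$(i,\ d+2\varepsilon,\ \ell+\varepsilon),\qquad (i\pm1,\ d+\varepsilon,\ \ell)$$

*for some letter $(i,d,\ell)$ of $w_j(\beta)$. The last letter of every wall has level zero.*

*Proof:* Reversing the order of the gaps exchanges the two substitutions and negates degrees and levels. So let $\varepsilon=1$. The rule for degrees makes sense for unreduced words, and a cancellation does not change the degrees of the remaining letters.

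The substitution replaces a letter $Z=(i,d,\ell)$ by a *middle* letter between two *flanks*. Their gaps are $i-1,i,i+1$ if $Z$ has even position in the word, and the reverse otherwise. By (2), their degrees are $d+1,d+2,d+1$, and letters outside gap $i$ keep their degrees. Give the three new letters provisional levels $\ell,\ell+1,\ell$, and let the other letters keep their levels.

The rule for levels now holds between adjacent letters, with one exception: a neighbor $O$ of $Z$ with degree $d_O=d+1$ cancels against the flank. Such an $O$ lies in gap $i\pm1$. The cancellation puts the middle of $Z$ in its place, with the level of $O$ and degree $d_O+1$. Let $Y$ be the other neighbor of $O$ in the old word, if there is one. There are two cases.

- The gaps of $Y$ and $Z$ lie on opposite sides of the gap of $O$. Then $d_Y<d_O$, and $Y$ is at least two gaps from $i$. So $Y$ is unaffected, and its degree is also below that of the middle.
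- They lie on the same side. Then $d_Y=d_O+k$, where $k$ is the distance between the gaps of $O$ and $Y$. If $k=1$, then $Y$ lies in gap $i$, and a flank of degree $d_O+2$ takes its place. If $k\ge2$, then $Y$ either stays or is replaced by a middle of higher degree. In each case, the letter in its place has the level of $Y$ and degree at least $d_O+2$.

Thus the cancellations are disjoint, the resulting word is reduced, and the rule for levels holds throughout. Its end letters have the levels of the old end letters. The provisional levels are therefore the true ones, and the last assertion follows by induction from $\beta=1$. ∎

Call a letter a *peak* if it has two neighbors in its word and both have lower degree. Call it a *valley* if it has no neighbor of lower degree. An end letter may be a valley.

**Lemma 2.** *A gap that contains a peak of one wall of $\beta$ contains no valley of any wall of $\beta$.*

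*Proof:* From a peak, the upper arc leads to a gap on the left and the lower arc to a gap on the right. From a valley, the upper arc leads right or to infinity, and the lower arc leads left or to infinity.

If a valley lies to the left of a peak in the same gap, their upper arcs must cross. If it lies to the right, their lower arcs must cross. Both are impossible for disjoint simple curves. ∎

## III. Executing Braids

The controller will lower the largest degree of every unfinished wall at each step, while keeping all levels nonnegative. Lemma 2 makes these two aims compatible. Walls can be exponentially long, so we first need a compact state.

Add a puncture at $0$, and close each wall by joining its two ends to the left of this puncture. Let $a_p$ be half the number of arcs above position $p$ minus half the number below it. Let $b_p$ be half the minimal number of crossings with a vertical line just left of $p$, minus half the minimal number just right of $p$. These are the Dynnikov coordinates. They are integers, and equal $(a_p,b_p)=(0,1)$ for the trivial braid.

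We use Dynnikov's update rule [9], [10]. Write $s^+=\max(s,0)$ and $s^-=\min(s,0)$. Replacing $\beta$ by $\sigma_i^{\pm1}\beta$ changes only $(a,b,a',b')=(a_i,b_i,a_{i+1},b_{i+1})$. For $\sigma_i$, with $z=a-b^--a'+(b')^+$, the new values are

$$\big(a+b^++((b')^+-z)^+,\ \ b'-z^+,\ \ a'+(b')^-+(b^-+z)^-,\ \ b+z^+\big).\tag{4}$$

For $\sigma_i^{-1}$, with $z=a+b^--a'-(b')^+$, they are

$$\big(a-b^+-((b')^++z)^+,\ \ b'+z^-,\ \ a'-(b')^--(b^--z)^-,\ \ b-z^-\big).\tag{5}$$

The sign convention is the one in which $\sigma_1$ sends $(0,1,0,1)$ to $(1,0,0,2)$, in agreement with (1).

### A. Braid Controller: Compare-and-Swap Strategy

**Definition 3 (Sorting Controller).** Compute the coordinates of $\beta$ offline, by applying (4) and (5) to the letters of any word for $\beta$, last letter first. Give $(a_p,b_p)$ to the agent at position $p$. At step $t=1,2,\dots$, for every $1\le i<N$ with $i\equiv t\pmod 2$:

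> If $a_i>a_{i+1}$, the agents at positions $i$ and $i+1$ execute $\sigma_i$ and update the four integers at these positions by (5). Otherwise they wait. ⋄

The state after step $t$ encodes the braid $\beta_t$ that remains to be executed. Call a braid *admissible* if all its levels are nonnegative. By Lemma 1, every positive braid is admissible.

**Lemma 3.** *Let $\beta$ be admissible.*

1. *In a wall that is not straight, every letter of largest degree is a peak.*
2. *A gap containing a peak contains no letter of level zero.*
3. *For $1\le i<N$, gap $i$ contains a peak if and only if $a_i>a_{i+1}$. The outer gaps contain no peaks.*

*Proof:* Every letter of level zero is a valley, so the second claim follows from Lemma 2. The end letters of a wall have level zero. If the wall is not straight, each therefore has a neighbor of higher degree. This gives the first claim.

An arc contributes to $a_i-a_{i+1}$ only if it ends in gap $i$. Counting both arcs of a letter, the letter contributes $+1$ if its upper arc leads left and its lower arc right. It contributes $-1$ in the opposite case, and zero otherwise.

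In a closed wall, the lower arc of each end letter leads left. For the first letter this holds by construction. For a distinct last letter it holds because that letter is a valley. The upper arc of the last letter also leads left. Hence the letters contributing $+1$ are exactly the peaks, and all those contributing $-1$ are valleys. Lemma 2 now gives the equivalence. Finally, a peak has gaps on both sides of it. ∎

**Theorem 1.** *For every positive braid $\beta\in B_N$, the sorting controller makes finitely many swaps and executes $\beta$. Take any other schedule for $\beta$, inverse generators allowed, and an agent with finishing time $f$ in it. Under the sorting controller, that agent finishes by step*

1. *$f$, if the other schedule is alternating;*
2. *$f+1$, if the other schedule never uses the same gap in consecutive steps;*
3. *$2f$, in all cases.*

*In particular, the controller takes at most $2D(\beta)$ steps.*

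*Proof:* By Lemma 1, a substitution at gap $i$ creates no letter in any other gap of the same parity. We may therefore apply that lemma to the generators of an alternating step one at a time.

We begin with a lower bound. Suppose an alternating schedule for $\beta$ last uses gap $j$ at step $m$, so that $m\equiv j\pmod2$. Let $\gamma_t$ be the product of its steps after step $t$. We claim that

$$H_j(\gamma_t)\le m+1-t,\qquad 0\le t\le m.$$

For $t=m$ this holds because $w_j(\gamma_m)=x_j$. Suppose it holds for some $t\ge1$. By (3), letters in the gaps used at step $t$ have degree congruent to $m-t$, and hence at most $m-t$. By Lemma 1, prepending step $t$ creates degrees of at most $m-t+2$. This is the claim for $t-1$. Consequently

$$H_j(\beta)\le m+1.\tag{6}$$

If the schedule never uses gap $j$, then $w_j(\beta)$ is straight.

Now run the controller. If $\beta_{t-1}$ is admissible, Lemma 3 shows that the swaps of step $t$ occur only in gaps whose levels are all at least one. By Lemma 1 with $\varepsilon=-1$, the braid $\beta_t$ is admissible too. So every $\beta_t$ is admissible. A straight wall $x_j$ has level zero. Hence, once $w_j$ is straight, gap $j$ is never used again and $w_j$ stays straight.

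Fix a wall $w_j(\beta)$ that is not straight, and any $m\equiv j\pmod 2$ satisfying (6). We claim that

$$H_j(\beta_t)\le m+1-t\tag{7}$$

as long as the wall is not straight. Suppose (7) holds at time $t-1$. Any letter of degree $m+2-t$ then has largest degree in the wall, so it is a peak. By (3), its gap is congruent to $t$, so the controller swaps there at step $t$. By Lemma 1, each such letter disappears, and every new letter has lower degree than the letter it came from. This proves (7).

The first letter of a wall has degree at least $-N$. So (7) forces the wall to become straight at some step $t^*$. Since this holds for every wall, the controller executes $\beta$ and then stops swapping.

Step $t^*$ must contain $\sigma_j$, because the other generators fix $x_j$. Just before this step the wall is therefore $x_{j-1}x_j^{-1}x_{j+1}$, whose largest degree is two. By (7), $2\le m+2-t^*$, that is, $t^*\le m$. Thus the controller stops using each gap no later than any alternating schedule does. This proves the first assertion.

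For the second, delay each generator by zero or one step so that its index and its step have the same parity. Two generators sharing a position could lose their strict order only by landing in the same step. They would then have the same index and come from consecutive steps, which is excluded. The result is an alternating schedule for $\beta$.

For the third, place the odd generators of step $t$ at step $2t-1$ and the even ones at step $2t$. In both cases, apply the first assertion. ∎

The proof also gives a formula. If $w_j(\beta)$ is not straight, the earliest step at which an alternating schedule can finish with gap $j$ is whichever of $H_j(\beta)-1$ and $H_j(\beta)$ has the parity of $j$.

The factor two is attained by $\sigma_2^k$. The number of interactions is the smallest possible, since it equals the exponent sum of $\beta$. Each update enlarges the coordinates by at most a constant factor, so an agent stores $O(1+D(\beta))$ bits, whatever the size of the team.

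### B. Braid Controller: Mixed Signs

Any braid becomes positive after multiplication by enough full twists, but a full twist of the whole team is slow. We therefore first cut the braid into small blocks. The light-cone decomposition below is familiar from cellular automata and local circuits [17]. Deleting strands lets us compute suitable blocks without knowing a fast schedule.

**Theorem 2.** *Given any word for $\beta\in B_N$, one can compute in polynomial time a schedule for $\beta$ with at most*

$$\min\{42D(\beta)^2,\ (6N+2)D(\beta)\}$$

*steps.*

*Proof:* Suppose first that $\gamma\in B_n$ has depth at most $s$. For each step $u$, the braid $\Delta^2u$ is positive, so $\Delta^{2s}\gamma$ is positive. Its depth is at most $(2n+1)s$. Executing $\Delta^{-2s}$ and then applying Theorem 1 gives a schedule for $\gamma$ of length at most

$$(6n+2)s.\tag{8}$$

Now suppose $\beta$ has a schedule of $r$ steps. For $c=r,3r,5r,\dots$, let $S_c$ consist of those positions among $c-r+1,\dots,c+r$ that exist. Let $\beta|_{S_c}$ be obtained by deleting the strands that start outside $S_c$, and regard it as a braid on the positions $S_c$. It can be computed from any word for $\beta$. Deletion turns a step into a step, so its depth is at most $r$. Put $\gamma=\prod_c\beta|_{S_c}$.

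In the $r$-step schedule, mark a letter $\sigma_i^{\pm1}$ at step $t$ if $|i-c|\le r-t$ for some $c$. Every earlier letter that shares a position with a marked letter is marked. Moving the marked letters to the front gives

$$\beta=\Big(\prod_c\alpha_c\Big)\omega,$$

where $\alpha_c$ is a braid on $S_c$ and $\omega$ contains no $\sigma_c^{\pm1}$. Hence $\beta|_{S_c}=\alpha_c\,\omega|_{S_c}$, and

$$\gamma^{-1}\beta=\Big(\prod_c\omega|_{S_c}\Big)^{-1}\omega.$$

The right side contains no $\sigma_c^{\pm1}$. So $\gamma^{-1}\beta$ is a product of braids on disjoint blocks of at most $2r$ positions. These have depth at most $2r$ and can again be computed by deletion.

Apply (8) in parallel to the blocks of $\gamma$, and then to those of $\gamma^{-1}\beta$. The total is at most $(12r+2)3r\le42r^2$ steps. Applying (8) directly to $\beta$ gives $(6N+2)r$ steps.

The trivial braid needs no steps. Otherwise, try both constructions for every $r$ up to the length of the input word. Cut off each run at its stated bound, and keep the shortest output equal to $\beta$. Equality of braids can be tested in polynomial time [15, Ch. 9]. ∎

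## IV. Implementing Braids

We now compare with motions that need not respect the step structure. A motion is *safe* if each agent has speed at most $v$ and all pairwise distances are at least $\delta$. Its braid is read from the order of the $x$-coordinates, after a small perturbation if there are ties.

A diagram is *layered* if the agents can be ranked so that, at every crossing, the higher-ranked agent has the larger $y$-coordinate. Its braid depends only on the ranking and the permutation, as one sees by giving each agent its own horizontal line. Sorting by rank and then unsorting writes it as a product of two factors, each a permutation braid or the inverse of one.

**Lemma 4.** *A safe motion of duration $T$ is a product of $\lceil4vT/\delta\rceil$ layered braids. In each factor, two agents cross only if their initial $x$-coordinates differ by at most $\delta/2$.*

*Proof:* Cut time into intervals in which each agent moves at most $\delta/4$. When two agents have equal $x$-coordinates, their $y$-coordinates differ by at least $\delta$. Each coordinate difference changes by at most $\delta/2$ within the interval. Ranking by the initial $y$-coordinates therefore decides all crossings. ∎

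### A. Corridors

Let the agents start and end at the points $(p\delta,0)$, $p=1,\dots,N$. Implement a step by turning each interacting pair through a half circle about its midpoint. This is safe and takes time $\pi\delta/(2v)$.

**Theorem 3.** *Let $W\ge\delta$. For every positive braid, this implementation of the sorting controller takes at most $CW/\delta$ times as long as any safe motion that has the same endpoints, realizes the same braid, and stays in $|y|\le W/2$. Here $C$ is an absolute constant.*

*Proof:* Apply Lemma 4 to such a motion, of duration $T$. By an area count, a $\delta\times W$ window contains at most $K=\lceil6W/\delta\rceil$ agents. Each layered factor therefore moves an agent by at most $K$ places in the order.

Such a permutation is sorted by first sorting blocks of $4K$ positions and then sorting the blocks shifted by $2K$. To see this, replace the keys by zeros and ones at any threshold. The unsorted part lies in a window of $2K$ positions. Sorting does not enlarge this window, and the window lies inside a block of one of the two families.

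This takes $8K$ steps. Choosing signs by the ranking realizes the layered factor. Hence $D(\beta)\le8K\lceil4vT/\delta\rceil$. A nontrivial braid requires $T\ge\delta/(2v)$, and Theorem 1 gives the result. ∎

### B. The Open Plane

In the plane, the block decomposition of Theorem 2 can be made in both directions. We use units with $\delta=v=1$, and first show how to execute a permutation braid quickly in a square.

Let $8n$ be a power of four. Number the $8n$ *slots* of a square unit grid by interleaving the binary digits of their coordinates. Each aligned group of eight slots forms an *address*, and an agent normally occupies the first slot of its address. We read a motion between slots as a braid by lining up the agents at both ends. To line them up, move each one horizontally until its $x$-coordinate equals its slot number. This is a layered motion.

**Lemma 5.** *Any permutation braid on the $n$ addresses, or its inverse, can be executed inside the square in time $O(\sqrt n)$, at unit speed and with separation at least an absolute constant $c_0>0$. The motion is computable in polynomial time.*

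*Proof:* An aligned block of $2^k$ slots is a rectangle of aspect ratio at most two. Divide it into at most sixteen equal aligned sub-blocks. We can shrink these by a fixed factor, translate them along any prescribed braid of bounded length, and expand them again. This *block move* takes time $O(2^{k/2})$ and can be made in all blocks at once.

A block move treats the sub-blocks as parallel bundles, with no internal crossings. Indeed, the leading bit in which two slot numbers differ orders one coordinate of the two slots. These inequalities define a convex set of configurations. It contains the lining-up motion, and also configurations in which each sub-block is a tiny diagonal row. Translating such rows does not braid them internally.

Color each agent by the half of the addresses that contains its destination. We first separate the colors while preserving the order within each. Let $q$ be the target address of an agent in this separation. As in hypercube packing [18], for $j=0,1,\dots$ we replace bit $j$ of its address by bit $j$ of $q$.

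Agents of one color that start in an aligned block of $2^j$ addresses have consecutive targets. They therefore occupy distinct addresses after the first $j$ stages, and have at most two values of $\lfloor q/2^j\rfloor$. Divide the agents of each block of $2^{j+1}$ addresses into classes by color, half-block, and this value. There are at most eight classes, each an interval of targets. Number them in increasing order.

Move each agent to the slot of its address given by its class number. Using block moves, exchange these three bits of the slot number successively with address bits $0,\dots,j$. Each class now has its own sub-block and occupies only one half of it. Exchange the halves where required, and then return the three bits to the lowest places.

No two agents of one class cross during this stage. All crossings can therefore be signed according to the ranking by $q$. The stage takes time $O(2^{j/2})$.

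Over all stages, this ranking or its reverse gives the positive or negative permutation braid of the separation, in time $O(\sqrt n)$. Return the agents to the first slots, and recurse in both halves in parallel. The times form a geometric series. In the product of the resulting permutation braids, each pair crosses at most once and with the chosen sign. ∎

A *task* is a homotopy class of motions of distinct points with fixed endpoints. It is *$(r,\eta)$-feasible* if some representative has duration at most $r$, speed at most one, and separation at least $\eta$. A family of lines *splits* a task if some representative avoids the lines. A task with endpoints in an open convex set can be represented inside that set by shrinking, uniquely up to homotopy there.

**Lemma 6.** *Let $\beta$ be $(r,\eta)$-feasible, with $r\ge\eta$. Let $c$ range over a translate of $8r\mathbb Z$ such that no endpoint lies on a line $x=c$ or $x=c+4r$. Define a task $\gamma$ as follows. The agents starting in each strip $|x-c|<4r$ contract horizontally by a factor two toward $x=c$. They then perform, within that strip, the contracted copy of their own subtask of $\beta$.*

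*Then $\gamma$ and $\gamma^{-1}\beta$ are $(4r,\eta/2)$-feasible. The lines $x=c+4r$ split $\gamma$, and the lines $x=c$ split $\gamma^{-1}\beta$.*

*Proof:* Fix a representative witnessing feasibility, defined on $[0,r]$. The contraction takes time at most $2r$, and the contracted trajectories stay in $|x-c|\le5r/2$. So $\gamma$ is $(3r,\eta/2)$-feasible and is split as stated. Concatenation gives the feasibility of $\gamma^{-1}\beta$.

For a $\tfrac12$-Lipschitz function $\tau:\mathbb R\to[0,r]$, each trajectory has a unique time with $t=\tau(x(t))$, and this time depends continuously on $\tau$. The agents' positions at these times are distinct, since equal positions would imply equal times. Choose

$$\tau(x)=\min\{r,\ (3r-|x-c|)^+/2\}\qquad\text{for }|x-c|\le4r.$$

Interpolating from the function $0$ to $\tau$, and then from $\tau$ to $r$, gives motions $\alpha$ and $\omega$. The set of such functions is convex, so $\beta=\alpha\omega$.

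During $\alpha$, an agent on a line $x=c+4r$ would be at its start. During $\omega$, an agent on a line $x=c$ would be at its goal. Both are excluded.

Thus $\alpha$ keeps each group in its strip. It follows that $\gamma=\alpha\kappa\omega'$, where $\kappa$ is the contraction and $\omega'$ performs the contracted subtask of $\omega$ in each group. Hence $\gamma^{-1}\beta=(\omega')^{-1}\kappa^{-1}\omega$, and all three factors avoid the lines $x=c$. ∎

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let a planar task be given by a rational piecewise-linear motion of points. Suppose the starts are pairwise at least $C_0$ apart, and likewise the goals. Let $T^*$ be the infimum of the durations of its safe representatives. Then a safe representative of duration $O((1+T^*)^2)$ can be computed in time polynomial in the input size and $T^*$. The implied constant does not depend on $N$.*

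*Proof:* Suppose $r\ge C_0$ and $r>T^*$. Apply Lemma 6. Then apply it within each strip of both factors, with the axes exchanged and $4r$ in place of $r$. Use the same horizontal lines in all strips. These operations require only deletion, contraction and concatenation, so they can be carried out on the given representative.

We obtain four phases. Each consists of independent $(16r,\tfrac14)$-feasible tasks in a grid of $8r\times32r$ rectangles. The configurations between phases have separation at least $C_0/4$.

To execute a phase, shrink the agents of each rectangle toward its center by a factor $32$. This takes time $O(r)$ and leaves separation at least $C_0/128$. Center in the rectangle a square of slots with spacing $1/c_0$ and side between $2r$ and $4r$. If $C_0$ is large enough, the agents can move safely to the first slots of distinct nearby addresses in constant time. Treat the goals in the same way, in reverse.

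By Lemma 4, applied with separation $\tfrac14$, the remaining braid in each square is a product of $O(r)$ layered braids. Its Garside normal form therefore has $O(r)$ factors, each a permutation braid or $\Delta^{-1}$, and can be computed in polynomial time [15, Ch. 9].

Fill the unused addresses with imaginary agents. One permutation braid gathers the real agents into the first addresses without changing their order, and another distributes them at the end. There are $O(r^2)$ addresses, so Lemma 5 executes each factor in time $O(r)$. All squares work in parallel, and the total time is $O(r^2)$.

Finally, try $r=C_0,2C_0,4C_0,\dots$. Reject a trial if the endpoints violate the stated containment or separation, if a normal form exceeds the stated length, or if the product is not the given task. Every trial with $r>T^*$ succeeds, so the first accepted trial meets the bound. ∎

## V. Conclusion

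A positive braid can be executed by sorting its Dynnikov coordinates. After initialization, the controller needs communication only between neighbors. It minimizes every agent's finishing time among alternating schedules, and comes within a factor two of all other schedules. In a corridor of fixed width it is also within a constant factor of the fastest safe motion.

For braids with mixed signs, and for well-separated tasks in the open plane, we obtain execution times quadratic in the optimum and independent of the number of robots. We have not proved a constant factor in either setting. It also remains open here whether a polynomial-time method can improve the factor two for positive braids.
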